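# The Price of Convex Weights in Robust Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwank, McCormack and Drton (2025) make score matching robust by aggregating the coefficients of its quadratic loss with the geometric median of means. This median is a convex combination of its arguments, which keeps the loss convex. Their support recovery guarantee needs a sample size of order $\rho n_c$, where $n_c$ counts the outliers and $\rho$ is the total variance of the coefficients in units of the largest single variance. We determine how far this can be improved under their second moment assumption. For $n_c\ge\log\rho$, the order $\rho n_c$ is sharp for their number of blocks, and the exact order for the best number of blocks is $\rho^{2/3}n_c$. No convex weights, even if chosen by an oracle, do better than $\sqrt\rho+n_c$, and a median computed by linear programming attains this order. For graphs on $m$ nodes, convex weights can require a sample size of order $m/\sqrt{\log m}$ even without contamination.

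## 1 Introduction

Selecting a graphical model means deciding which of very many parameters are zero. The relevant error of a robust estimator is therefore its largest entrywise error, whereas multivariate medians are mostly studied in the Euclidean norm. In this work we quantify the difference for robust score matching.

Score matching (Hyvärinen, 2005) fits an exponential family without evaluating its normalizing constant. The empirical loss is quadratic, and its coefficients are sample averages of positive semidefinite matrices $\mathbf\Gamma(\mathbf x)$ and vectors $\mathbf g(\mathbf x)$. Schwank, McCormack and Drton (2025), abbreviated SMD below, replace both averages by the geometric median of means (GMoM) of Minsker (2015). Their first design requirement is that the median be a convex combination of its arguments, so that positive semidefiniteness is preserved.

SMD prove a support recovery guarantee whose sample size is linear in the traces of the covariance matrices of $\mathbf\Gamma(\mathbf x)$ and $\mathbf g(\mathbf x)$. They suggest that a finer passage from Euclidean concentration to $\ell_1$-regularization could improve it, and they leave open how to choose the number of blocks $K$.

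We answer both questions in the worst case, and we find the limit that the design requirement imposes on every median. Suppose each coefficient has variance at most $\sigma^2$, the variances sum to at most $\rho\sigma^2$, and $n_c\ge\log\rho$ observations are corrupted. For fixed confidence, degree, signal strength and conditioning, the following sample sizes are necessary and sufficient up to constant factors.

| Aggregation | Order of $K$ | Sample size |
|---|---|---|
| GMoM, tuned as in SMD | $n_c$ | $\sigma^2\rho\, n_c$ |
| GMoM, tuned optimally | $\rho^{1/3}n_c$ | $\sigma^2\rho^{2/3}n_c$ |
| Best convex weights | $\sqrt\rho+n_c$ | $\sigma^2(\sqrt\rho+n_c)$ |

Section 2 recalls the estimator. Section 3 derives the entrywise errors behind the table and discusses the choice of $K$. Section 4 turns them into upper and lower bounds for support recovery. All proofs are given in the appendix.

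**Notation:** Vectors and matrices are bold, superscripts index observations, and $\mathbf e_j$ is a standard basis vector. We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|_{\infty,\infty}$ for the largest absolute row sum. The symbols $c,C,\rho_0,m_0$ denote positive absolute constants, which we have not optimized.

## 2 Preliminaries

### 2.1 Score matching for pairwise interaction models

A pairwise interaction model on $m$ nodes has densities
$$p(\mathbf x|\boldsymbol\theta)\propto\exp\Big(-\sum_{i\le j}\Theta_{ij}t_{ij}(x_i,x_j)-\sum_j\eta_jt_j(x_j)\Big).$$
As in Yu et al. (2019) and SMD, we treat $\Theta_{ij}$ and $\Theta_{ji}$ as separate coordinates that share one statistic. Then $\boldsymbol\theta\in\mathbb R^r$, with $r=m(m+1)$, consists of the $m$ blocks $(\Theta_{1j},\dots,\Theta_{mj},\eta_j)$.

The loss of one observation is $\frac12\boldsymbol\theta^\top\mathbf\Gamma(\mathbf x)\boldsymbol\theta-\mathbf g(\mathbf x)^\top\boldsymbol\theta$, where $\mathbf\Gamma(\mathbf x)$ is block diagonal. On the sample space $\mathbb R^m$, the $j$th blocks of $\mathbf\Gamma$ and $\mathbf g$ are $\mathbf v_j\mathbf v_j^\top$ and $\partial_j\mathbf v_j$, with
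$$\mathbf v_j=(\partial_jt_{1j},\dots,\partial_jt_{mj},t_j')^\top .$$
Let $\mathbf\Gamma_0$ and $\mathbf g_0$ be the expectations under the true parameter $\boldsymbol\theta_0$. We assume the usual integration by parts identity $\mathbf\Gamma_0\boldsymbol\theta_0=\mathbf g_0$. Our upper bounds use only this identity, the block structure and positive semidefiniteness, so they also cover weighted score matching on restricted domains.

Given estimates $\hat{\mathbf\Gamma},\hat{\mathbf g}$ and tuning parameters $\beta,\lambda\ge0$, the regularized estimator is
$$\hat{\boldsymbol\theta}\in\operatorname*{argmin}_{\boldsymbol\theta\in\mathbb R^r}\ \tfrac12\boldsymbol\theta^\top\big(\hat{\mathbf\Gamma}+\beta\operatorname{diag}(\hat{\mathbf\Gamma})\big)\boldsymbol\theta-\hat{\mathbf g}^\top\boldsymbol\theta+\lambda\|\boldsymbol\theta\|_1. \tag{1}$$

### 2.2 Medians of means and convex weights

Split $n$ vectors into $K$ blocks of size $b=\lfloor n/K\rfloor$, discarding any remainder. The estimator $\operatorname{GMoM}_K$ minimizes the sum of the Euclidean distances to the block means. If there are several minimizers, our statements apply to each of them. SMD select the geometric median because it meets three requirements:

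- **(R1)** The output lies in the convex hull of the inputs.
- **(R2)** It can be computed in high dimensions.
- **(R3)** Its breakdown point is high.

**Definition 2.1.** A *reweighted mean* of observed vectors is any point of their convex hull.

Every median of means that satisfies (R1) is a reweighted mean, however its blocks are formed. So is the output of any procedure that removes or downweights observations and averages the rest. Our lower bounds even allow the weights to depend on the true distribution.

## 3 Entrywise accuracy for contaminated data

### 3.1 Contamination assumptions

For $\sigma>0$ and $\rho\ge1$, let $\mathcal P(\sigma,\rho)$ be the class of distributions, in any finite dimension, whose covariance matrix satisfies
$$\max_j\Sigma_{jj}\le\sigma^2,\qquad \operatorname{tr}(\mathbf\Sigma)\le\rho\sigma^2 .$$
We draw $n$ independent observations from such a distribution with mean $\boldsymbol\mu$. An adversary inspects them and replaces at most $n_c\le n$ of them. For a confidence parameter $\delta\in(0,1]$, we set
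$$\ell:=n_c+\log(e\rho/\delta).$$

The benchmark is the coordinatewise median of means, which violates (R1) and has entrywise error $\mathcal O(\sigma\sqrt{\ell/n})$ for $n\ge 8\ell$. Aden-Ali et al. (2026) establish its minimax optimality for uncontaminated data.

### 3.2 The best error under (R1)

**Theorem 3.1.** *Let $\rho\ge5$. For all $n$ and $n_c$, there are a distribution in $\mathcal P(\sigma,\rho)$ and an adversary such that, with probability at least $3/4$, every reweighted mean $\hat{\boldsymbol\mu}$ satisfies*
$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_\infty\ge c\,\sigma\left(\sqrt{\frac{\sqrt\rho+n_c}{n}}+\frac{\sqrt\rho}{n}\right). \tag{2}$$

Thus (R1) costs as much as $\sqrt\rho$ adversarial outliers, even when the data are clean. In the example, a few observations carry the entire mean of one coordinate, and each of them also has a large spike in a random other coordinate. Downweighting them biases the first coordinate, while keeping them leaves the spikes in the estimate.

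The contamination term $\sqrt{n_c/n}$ is standard. The term $\sqrt\rho/n$ comes from random spikes alone. Aden-Ali et al. (2026) obtain it for the sample mean and for projection-based medians of means when $n\le c\sqrt\rho$, and it falls below the benchmark once $n\ge\rho$. The new term $\rho^{1/4}/\sqrt n$ shows that a polynomial loss persists at every larger sample size. In related work, Hayakawa et al. (2023) bound the probability that a sample hull contains a given point or meets a Euclidean ball around it, and Chen and Cherapanamjeri (2023) study the price of affine equivariance.

The following median attains the bound.

**Definition 3.2.** A *hull median* of $K$ vectors is a point of their convex hull that is closest in $\|\cdot\|_\infty$ to their coordinatewise median. We write $\operatorname{HMoM}_K$ for a hull median of the block means.

The hull median satisfies (R1) by definition, and it is the solution of a linear program. If $\mathbf z$ is the coordinatewise median and $\mathbf y$ is any point of the hull, the triangle inequality bounds its maximum norm by
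$$\|\mathbf y\|_\infty+2\|\mathbf z\|_\infty. \tag{3}$$
It therefore stays bounded when fewer than half of the inputs are moved, which gives (R3).

**Theorem 3.3.** *Let $8\ell\le K\le n$. For every distribution in $\mathcal P(\sigma,\rho)$ and every adversary, with probability at least $1-\delta$,*
$$\|\operatorname{HMoM}_K-\boldsymbol\mu\|_\infty\le\frac{\sigma}{\sqrt b}\left(77+\frac{24\sqrt\rho}{K}\right).$$

For $n\ge8\ell$, take $K=\min\{n,\lceil\sqrt\rho+8\ell\rceil\}$. The bound then matches (2) up to a constant factor whenever $\log(1/\delta)\le\sqrt\rho+n_c$. This includes $n_c=0$, and there is no logarithmic gap.

### 3.3 The entrywise error of the GMoM

**Theorem 3.4.**

*(a) Let $8\ell\le K\le n$. For every distribution in $\mathcal P(\sigma,\rho)$ and every adversary, with probability at least $1-\delta$,*
$$\|\operatorname{GMoM}_K-\boldsymbol\mu\|_\infty\le\frac{\sigma}{\sqrt b}\left(20\rho^{1/6}+\frac{256\,\ell\sqrt\rho}{K}\right).$$

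*(b) Let $\rho\ge\rho_0$, $n_c\ge2$ and $1\le K\le n$. There are a distribution in $\mathcal P(\sigma,\rho)$ and an adversary such that, with probability at least $3/4$,*
$$\|\operatorname{GMoM}_K-\boldsymbol\mu\|_\infty\ge\frac{c\,\sigma}{\sqrt b}\left(\rho^{1/6}+\frac{n_c\sqrt\rho}{K}\right).$$

The second term reflects the known fact that outliers shift the geometric median in proportion to the square root of the dimension (Lai et al., 2016; Diakonikolas et al., 2016). The first term arises on clean data, when the median is captured by a small cluster of block means. It occurs at every block size, because the central limit theorem is not uniform over $\mathcal P(\sigma,\rho)$.

The closest earlier analysis is that of Minsker and Strawn (2024). They improve the Euclidean bound of Minsker (2015) for classes of absolutely continuous distributions with controlled small-ball probabilities, and their stochastic error contains an analogue of our second term. Theorem 3.4 concerns the entrywise error and assumes only second moments.

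### 3.4 Choosing the number of blocks

SMD recommend $K=4n_c$. For this choice, part (b) gives an error of order $\sigma\sqrt{\rho n_c/n}$, which is the order of their Euclidean bound. No refinement of the analysis can therefore help unless $K$ changes.

The two terms in (b) balance at $K=\rho^{1/3}n_c$. For every $K$, their sum gives an error of at least
$$c\,\sigma\rho^{1/3}\sqrt{n_c/n}.$$
By (a), the choice $K=\lceil8\rho^{1/3}\ell\rceil$ attains this order with $\ell$ in place of $n_c$, provided $K\le n$. The bounds match when $n_c\ge\log(e\rho/\delta)$. The optimal number of blocks then exceeds the recommendation by a factor of order $\rho^{1/3}$.

## 4 Application to support recovery in graphical models

We use the quantities of SMD, with the linear parameters included in $c_{\boldsymbol\theta}$.

**Definition 4.1.** Let $S$ be the support of $\boldsymbol\theta_0$, and let $\theta_{\min}$ be the smallest absolute value on $S$. Among the blocks of $\boldsymbol\theta_0$, let $d$ be the largest number of nonzero entries and $c_{\boldsymbol\theta}$ the largest $\ell_1$-norm. Assume that $\mathbf\Gamma_{0,SS}$ is invertible, and set $c_{\mathbf\Gamma}=\|\mathbf\Gamma_{0,SS}^{-1}\|_{\infty,\infty}$. *Irrepresentability* holds with parameter $\alpha\in(0,1]$ if
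$$\|\mathbf\Gamma_{0,S^cS}\mathbf\Gamma_{0,SS}^{-1}\|_{\infty,\infty}\le1-\alpha .$$

**Theorem 4.2.** *Assume irrepresentability with parameter $\alpha$, and let the laws of $\mathbf\Gamma(\mathbf x)$ and $\mathbf g(\mathbf x)$ lie in $\mathcal P(\sigma,\rho)$. Form $\hat{\mathbf\Gamma}$ and $\hat{\mathbf g}$ from the corrupted sample, and define $N$, in one of the following ways.*

*(i) Use $\operatorname{GMoM}_K$ with $K=\lceil8\rho^{1/3}\ell\rceil$, and set $N=\rho^{2/3}\ell$.*

*(ii) Use $\operatorname{HMoM}_K$ with $K=\lceil\sqrt\rho+8\ell\rceil$, and set $N=\sqrt\rho+\ell$.*

*(iii) If all entries have second moment at most $\sigma^2$, take $\rho=r^2$, use $\operatorname{HMoM}_K$ with $K=\lceil m+8\ell\rceil$, and set $N=m+\ell$.*

*Put $\varepsilon=C\sigma\sqrt{N/n}$ and $\beta=0$. Suppose that $K\le n$ and*
$$12\,d\,c_{\mathbf\Gamma}\,\varepsilon\le\alpha,\qquad\lambda\ge12(1+c_{\boldsymbol\theta})\,\varepsilon/\alpha. \tag{4}$$
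*Then, with probability at least $1-2\delta$, the estimator (1) is unique, its support is contained in $S$, and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|_\infty\le2c_{\mathbf\Gamma}\lambda$.*

The support is recovered exactly if $2c_{\mathbf\Gamma}\lambda<\theta_{\min}$. When $\sigma\ge1$ and the quantities in Definition 4.1 are fixed, a sample size of order $\sigma^2N$ thus suffices. The guarantee of SMD (their Theorem 4.3) has the same form with $N=\rho\,(n_c+\log(e/\delta))$.

Lower bounds for mean estimation do not transfer automatically. The vectors must arise as $\mathbf g(\mathbf x)$ in an actual model, the adversary can only alter $\mathbf x$, and errors in $\hat{\mathbf\Gamma}$ might cancel errors in $\hat{\mathbf g}$. The next theorem shows that the rates persist nonetheless.

**Theorem 4.3.** *Let $\sigma\ge2$ and $\rho\ge\rho_0$. Consider one of the following cases.*

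*(i) Both estimates use $\operatorname{GMoM}_K$ for a given $K\le n$, where $n_c\ge2$ and $n\le c\,\sigma^2(K\rho^{1/3}+n_c^2\rho/K)$.*

*(ii) Both estimates are arbitrary reweighted means, possibly with different weights, and $n\le c\,\sigma^2(\sqrt\rho+n_c)$.*

*(iii) Both estimates are arbitrary reweighted means, $n_c=0$, the number of nodes $m\ge m_0$ is given, and $n\le c\,m/\sqrt{\log m}$.*

*Then there are a pairwise interaction model with smooth sufficient statistics and an adversary such that, with probability at least $1/2$, no minimizer in (1) has support $S$, for any $\beta,\lambda\ge0$. The model satisfies*
$$\alpha=\theta_{\min}=\tfrac12,\qquad d=2,\qquad c_{\mathbf\Gamma}=c_{\boldsymbol\theta}=\tfrac32 .$$
*In (i) and (ii), the laws of $\mathbf\Gamma(\mathbf x)$ and $\mathbf g(\mathbf x)$ lie in $\mathcal P(\sigma,\rho)$. In (iii), all their entries have second moment at most $6$.*

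The threshold in (i) is at least $2c\,\sigma^2\rho^{2/3}n_c$ for every $K$, and it has order $\sigma^2\rho n_c$ for $K$ of order $n_c$. Together with (ii) and the upper bounds, this proves the table in Section 1.

Case (iii) concerns the regime of few observations and many nodes that motivates regularization. Under second moment bounds alone, no median satisfying (R1) can guarantee recovery for $n\ll m/\sqrt{\log m}$, while order $m$ suffices by Theorem 4.2(iii).

This barrier comes from (R1), and convexity of the loss can be had at lower cost. Following Loh and Tan (2018), one can project a coordinatewise estimate of $\mathbf\Gamma_0$ in $\|\cdot\|_\infty$ onto the block diagonal positive semidefinite matrices. The projection at most doubles the error, so Lemma D.1 applies with $N=\ell$.

## 5 Conclusion and future work

Under second moment assumptions, the factor $\rho$ in the guarantee of SMD can be lowered to $\rho^{2/3}$ by changing the number of blocks. It can be replaced by an additive term $\sqrt\rho$ by changing the median. Neither step can be improved within its class of estimators.

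Two logarithmic gaps remain: one for the GMoM when $n_c<\log\rho$, and one between $m/\sqrt{\log m}$ and $m$. Our lower bound specific to the GMoM assumes at least two outliers and a number of blocks fixed in advance. A data-driven choice of $K$ is constrained only by Theorem 3.1, and it would be interesting to know its exact error. Finally, the results are worst-case statements, and the models in Theorem 4.3 have rapidly oscillating statistics. Particular light-tailed families may allow smaller samples.

# Appendix

## A Proof of Theorem 3.1

By scaling, assume $\sigma=1$. Let $p=\lfloor\rho\rfloor-1$ and $s=\sqrt p\ge2$. An observation is *marked* with probability $q\in(0,1]$. A marked observation equals
$$q^{-1/2}(\mathbf e_0+s\,\mathbf e_I),$$
where $I$ is uniform on $\{1,\dots,p\}$. An unmarked observation equals zero. All $p+1$ coordinates are nonnegative and have second moment one. Their means are $\mu_0=\sqrt q$ and $\mu_j=\sqrt q/s$ for $j\ge1$. By Markov's inequality, at most $4nq$ observations are marked with probability at least $3/4$. We work on this event.

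If $s\le8n$, take $q=s/(8n)$, so that at most $s/2$ observations are marked. Let $W$ be their total weight in $\hat{\boldsymbol\mu}$. If $W\le q/2$, then $\mu_0-\hat\mu_0\ge\sqrt q/2$. Otherwise some marked observation has weight at least $q/s$. In the coordinate $j$ of its spike,
$$\hat\mu_j-\mu_j\ge\sqrt q-\sqrt q/s\ge\sqrt q/2 .$$

If $s>8n$, take $q=1$. Some observation has weight at least $1/n$, so the error is at least $s/n-1/s\ge s/(2n)$. In both cases the error is at least $c(\sqrt{s/n}+s/n)$, without any corruption.

If $n_c\ge1$, we may instead take $q=n_c/(4n)$ and replace all marked observations by zero. The error is then $\sqrt q$. Choosing the example with the larger bound proves (2). ∎

## B Proof of Theorem 3.3

Let $\mathbf y_1,\dots,\mathbf y_K$ be the clean block means, centered at $\boldsymbol\mu$ and multiplied by $\sqrt b/\sigma$. Their corrupted versions $\tilde{\mathbf y}_i$ differ from them for at most $n_c\le K/8$ indices. The variances $\nu_j=\operatorname{E}y_{ij}^2$ satisfy $\nu_j\le1$ and $\sum_j\nu_j\le\rho$.

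We combine Chebyshev's inequality with the bound $\operatorname{P}(\operatorname{Bin}(K,q)\ge\kappa)\le(eKq/\kappa)^\kappa$. Whenever $\kappa\ge1$ and $t^2\kappa\ge e^2K$, this gives
$$\operatorname{P}\big(\#\{i:|y_{ij}|>t\}\ge\kappa\text{ for some }j\big)\le\sum_j(\nu_j/e)^\kappa\le\rho e^{-\kappa}. \tag{5}$$

The main step is to find a good point in the hull. We adapt the exponential potential used in online load balancing (Aspnes et al., 1997).

**Lemma B.1.** *Let $M\ge3$ satisfy $\operatorname{P}(\|\mathbf y_1\|_\infty>M)\le1/9$. With probability at least $1-e^{-K/8}$, the convex hull of the $\tilde{\mathbf y}_i$ contains a point $\mathbf y$ with*
$$\|\mathbf y\|_\infty\le65+\frac{4M\log\rho}{K\log M}.$$

*Proof.* Put $\gamma=(\log M)/M$ and $z_{ij}=|y_{ij}|\,1\{1<|y_{ij}|\le M\}$. For $1\le z\le M$, convexity gives $e^{\gamma z}=M^{z/M}\le1+z\le2z$. Hence $e^{\gamma z}-1\le\gamma ze^{\gamma z}\le2\gamma z^2$, and so $\operatorname{E}[e^{\gamma z_{ij}}-1]\le2\gamma\nu_j$.

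For a nonnegative vector $\mathbf L$, define
$$\Phi(\mathbf L)=\rho+\sum_j(e^{\gamma L_j}-1).$$
For fixed $\mathbf L$, the bounds on the $\nu_j$ yield
$$\operatorname{E}[\Phi(\mathbf L+\mathbf z_i)-\Phi(\mathbf L)]\le2\gamma\sum_j\nu_je^{\gamma L_j}\le2\gamma\,\Phi(\mathbf L).$$

Start from $\mathbf L=\mathbf 0$ and inspect the clean blocks in order. Accept block $i$, and add $\mathbf z_i$ to $\mathbf L$, if
$$\|\mathbf y_i\|_\infty\le M\quad\text{and}\quad\Phi(\mathbf L+\mathbf z_i)\le(1+16\gamma)\Phi(\mathbf L).$$
By Markov's inequality, the conditional probability of rejection is at most $1/9+1/8<1/4$. The number of accepted blocks thus stochastically dominates $\operatorname{Bin}(K,3/4)$. By Hoeffding's inequality, it is at least $K/2$ with probability at least $1-e^{-K/8}$.

At the end, $e^{\gamma L_j}\le\Phi(\mathbf L)\le\rho e^{16\gamma K}$, so $L_j\le16K+(\log\rho)/\gamma$ for all $j$. At least $K/4$ accepted blocks are uncorrupted, and accepted blocks satisfy $|y_{ij}|\le1+z_{ij}$. The average $\mathbf y$ of the accepted uncorrupted blocks therefore has $|y_j|\le1+4L_j/K$. ∎

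To prove the theorem, apply (5) with $t=6$ and $\kappa=K/4$. Except with probability $\rho e^{-K/4}$, fewer than half of the $\tilde y_{ij}$ lie outside $[-6,6]$ in each coordinate. The coordinatewise median then has maximum norm at most $6$.

By Markov's inequality for $\|\mathbf y_1\|_2^2$, Lemma B.1 applies with $M=3\sqrt\rho$, for which $\log\rho\le2\log M$. Now (3) gives the bound $77+24\sqrt\rho/K$. Since $K\ge8\ell$, the total failure probability is at most $\rho e^{-K/4}+e^{-K/8}\le\delta$. ∎

## C Proof of Theorem 3.4

We keep the normalization of Appendix B. A geometric median $\hat{\mathbf y}$ lies in the convex hull of the $\tilde{\mathbf y}_i$. By subgradient optimality, there are vectors $\mathbf u_i$ with
$$\sum_i\mathbf u_i=\mathbf 0,\qquad\|\mathbf u_i\|_2\le1,\qquad\mathbf u_i=\frac{\tilde{\mathbf y}_i-\hat{\mathbf y}}{\|\tilde{\mathbf y}_i-\hat{\mathbf y}\|_2}\ \text{ if }\tilde{\mathbf y}_i\ne\hat{\mathbf y}. \tag{6}$$

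### C.1 The upper bound

Set
$$s=\sqrt\rho,\qquad t=10s^{1/3}+\frac{128\,\ell s}{K},\qquad\kappa=\frac{Kt}{128s}.$$
Then $\kappa\ge\ell$ and $t^2\kappa\ge1000K/128\ge e^2K$. By (5), except with probability $\delta/e$, each coordinate has fewer than $\kappa$ indices with $|y_{ij}|>t$. The same binomial bound shows that fewer than $K/8$ indices have $\|\mathbf y_i\|_2>8s$, except with probability $e^{-K/8}\le\delta/e$. We work on these two events.

At least $3K/4$ of the $\tilde{\mathbf y}_i$ have Euclidean norm at most $8s$. Let $G\ge 3K/4$ be their number. Comparing the objective at $\hat{\mathbf y}$ and at $\mathbf 0$ gives
$$G(\|\hat{\mathbf y}\|_2-16s)-(K-G)\|\hat{\mathbf y}\|_2\le0,$$
and hence $\|\hat{\mathbf y}\|_2\le24s$.

Suppose that $\hat y_j>2t$ for some $j$. Then $t<12s$, so $\kappa<K/8$. Fewer than $\kappa+n_c\le2\kappa$ indices have $\tilde y_{ij}>t$, and each of them has $u_{ij}\le1$. All other indices have $u_{ij}<0$. At least $K/2$ of these also have $\|\tilde{\mathbf y}_i\|_2\le8s$, and thus $u_{ij}\le-t/(32s)$. It follows that
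$$\sum_iu_{ij}<2\kappa-\frac{Kt}{64s}=0,$$
which contradicts (6). The case $\hat y_j<-2t$ is symmetric. Therefore $\|\hat{\mathbf y}\|_\infty\le2t$, which is (a). ∎

### C.2 The lower bound for few blocks

From now on let $p=\lfloor\rho/2\rfloor$ and $s=\sqrt p$, with $\rho_0$ so large that $s^{1/3}\ge64$. In this subsection assume $K\le n_cs^{2/3}$. Then $n_cs/K\ge s^{1/3}$, and it suffices to prove a normalized error of order $n_cs/K$.

Let coordinate $0$ of an observation be zero, and let coordinates $1,\dots,p$ be independent and uniform on $\{-\sigma,\sigma\}$. For $i\ne k$, the variable $\|\mathbf y_i-\mathbf y_k\|_2^2$ is a sum of $p$ independent terms with mean $2$ and variance at most $8$. By Chebyshev's inequality, $\operatorname{P}(\|\mathbf y_i-\mathbf y_k\|_2\le s)\le8/s^2$. With probability at least $3/4$, there are at most $32K^2/s^2$ such ordered pairs. Every ball of radius $s/2$ then contains at most $1+6K/s$ of the $\mathbf y_i$.

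In each of $\min\{n_c,K\}$ blocks, replace one observation by $\sigma\sqrt b\,T\mathbf e_0$, where $T=8s\sqrt b+n_cs$. These blocks have $\tilde y_{i0}=T$. Write $h=\hat y_0\ge0$. If $h\ge T/2$, we are done. This covers the case $n_c\ge K$, in which $h=T$.

Otherwise exactly $n_c$ blocks are corrupted. The last $p$ coordinates of each $\tilde{\mathbf y}_i$, and hence those of $\hat{\mathbf y}$, have Euclidean norm at most $s\sqrt b$. Each corrupted block therefore has $u_{i0}\ge2/\sqrt5>3/4$. Each clean block at distance more than $s/2$ from $\hat{\mathbf y}$ has $u_{i0}\ge-2h/s$. Thus (6) implies
$$\frac{3n_c}{4}\le1+\frac{6K}{s}+\frac{2Kh}{s}.$$
Since $n_c\ge2$ and $n_cs/K\ge64$, we obtain $h\ge n_cs/(8K)-3\ge n_cs/(16K)$. ∎

### C.3 The lower bound for many blocks

Now assume $K>n_cs^{2/3}$. It suffices to prove a normalized error of order $s^{1/3}$, and we use no corruption. Let $a=\lfloor s^{1/3}/8\rfloor\ge8$, so that $K\ge64a^2$ and $s\ge512a^3$. We work in $\mathbb R^p\times\mathbb R^a$. Let $\mathbf 1$ be the all-one vector of the first factor, which has Euclidean norm $s$, and let $\mathbf e_1,\dots,\mathbf e_a$ be the basis of the second.

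**The distribution.** Let
$$\pi\in\Big[\frac12-\frac1{2a},\ \frac12-\frac1{2a}+\frac1{a^2}\Big)$$
be chosen later. Define $q$ and $q'$ by $(1-q)^b=\pi$ and $bq'(1-q)^{b-1}=a^{-2}$. Since $1/4\le\pi\le1/2$, we have $1/(2b)\le q\le2/b$ and $q'\le4/(a^2b)$. In particular, $aq'\le q$.

Let $\mathbf w$ equal $\mathbf 0$ with probability $1-q$ and $4\cdot\mathbf 1$ with probability $q-aq'$. For each $l=1,\dots,a$, let it equal
$$\mathbf w_l=(2+l/a)\mathbf 1+a\,\mathbf e_l$$
with probability $q'$. Every coordinate has second moment at most $32/b$, and there are at most $\rho$ coordinates. The observation $\sigma\sqrt b\,\mathbf w/6$ thus has its law in $\mathcal P(\sigma,\rho)$. Its block means are $\sigma/(6\sqrt b)$ times sums of $b$ copies of $\mathbf w$, and we study the geometric median of these sums.

A block has *type* $0$ if all its summands vanish. It has type $l\in\{1,\dots,a\}$ if it has exactly one nonzero summand and this summand is $\mathbf w_l$. Otherwise it has type $a+1$. Type $0$ has probability $\pi$, and each of the types $1,\dots,a$ has probability $a^{-2}$. A sum of type $a+1$ has the form $H\mathbf 1+\mathbf v$, where $H\ge4$ and $\mathbf v\in\mathbb R^a$ satisfies $\|\mathbf v\|_2\le aH/2$.

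**The central blocks share a type.** Generate the types from independent uniform variables $U_1,\dots,U_K$, by cutting $(0,1)$ at the points $\pi+l/a^2$ for $0\le l\le a$. Let $k=\lfloor K/2-16Ka/s\rfloor\ge1$. The interval $[U_{(k)},U_{(K+1-k)}]$ between order statistics has expected length
$$\frac{K+1-2k}{K+1}\le\frac3K+\frac{32a}{s}.$$
If $\pi$ is drawn uniformly from its range, this interval contains a cut with probability at most $3a^2/K+32a^3/s<0.11$. Fix a value of $\pi$ for which this bound holds.

By Hoeffding's inequality, $U_{(\lceil K/2\rceil)}$ lies within $1/(4a)$ of $1/2$, except with probability $2e^{-8}$. Its type then lies in $\{1,\dots,a\}$. By Markov's inequality, at most $20K/a$ blocks have a type in $\{1,\dots,a\}$, except with probability $0.05$.

All three events hold with probability at least $3/4$. On them, there is $l\in\{1,\dots,a\}$ such that the numbers $K_-$ and $K_+$ of blocks with type below and above $l$ are both less than $k$.

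**The median equals $\mathbf w_l$.** Consider the unit vectors from $\mathbf w_l$ to the sums of the other types. Compare them with $-\mathbf 1/s$ for smaller types and with $\mathbf 1/s$ for larger types. Each difference is at most the tangent of the angle between the two vectors. This tangent is at most $3a/s$ for types $0$ and $a+1$, and at most $\sqrt2a^2/s$ for the remaining types. The sum of the unit vectors therefore has norm at most
$$|K_+-K_-|+\frac{3Ka}{s}+\frac{20\sqrt2\,Ka}{s}\le|K_+-K_-|+\frac{32Ka}{s}<K-K_+-K_-.$$
The right side is the number of block sums equal to $\mathbf w_l$. All directional derivatives of the objective at $\mathbf w_l$ are thus positive, and $\mathbf w_l$ is the unique geometric median.

Its $\mathbf e_l$-coordinate is $a$, whereas that of the expected block sum is $bq'a\le4/a$. The error of the GMoM is therefore at least $\sigma a/(12\sqrt b)$. This completes the proof of (b). ∎

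## D Proof of Theorem 4.2

The next lemma is the primal-dual witness argument of Wainwright (2009), as applied to score matching by Lin et al. (2016) and Yu et al. (2019). We include a proof because our constants differ.

**Lemma D.1.** *Assume irrepresentability and let $\varepsilon>0$. Let $\hat{\mathbf\Gamma}$ be block diagonal and positive semidefinite, with $\|\hat{\mathbf\Gamma}-\mathbf\Gamma_0\|_\infty\le\varepsilon$ and $\|\hat{\mathbf g}-\mathbf g_0\|_\infty\le\varepsilon$. If (4) holds and $\beta=0$, then (1) has a unique minimizer. It is supported in $S$ and lies within $2c_{\mathbf\Gamma}\lambda$ of $\boldsymbol\theta_0$ in maximum norm.*

*Proof.* Write $\mathbf E=\hat{\mathbf\Gamma}-\mathbf\Gamma_0$. Since $\|\mathbf\Gamma_{0,SS}^{-1}\mathbf E_{SS}\|_{\infty,\infty}\le c_{\mathbf\Gamma}d\varepsilon<1$, the matrix $\hat{\mathbf\Gamma}_{SS}$ is invertible and hence positive definite. Let $\tilde{\boldsymbol\theta}=\boldsymbol\theta_0+\mathbf\Delta$ be the unique minimizer among vectors supported in $S$.

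Put $\boldsymbol\xi=\hat{\mathbf g}-\mathbf g_0-\mathbf E\tilde{\boldsymbol\theta}$. Then $\hat{\mathbf g}-\hat{\mathbf\Gamma}\tilde{\boldsymbol\theta}=\boldsymbol\xi-\mathbf\Gamma_0\mathbf\Delta$, and
$$\|\boldsymbol\xi\|_\infty\le\varepsilon(1+c_{\boldsymbol\theta}+d\|\mathbf\Delta\|_\infty)\le\frac{\alpha}{12}\Big(\lambda+\frac{\|\mathbf\Delta\|_\infty}{c_{\mathbf\Gamma}}\Big).$$
Optimality on $S$ gives $\|\mathbf\Gamma_{0,SS}\mathbf\Delta_S\|_\infty\le\lambda+\|\boldsymbol\xi\|_\infty$, so $\|\mathbf\Delta\|_\infty\le c_{\mathbf\Gamma}(\lambda+\|\boldsymbol\xi\|_\infty)$. Combining these bounds yields $\|\mathbf\Delta\|_\infty\le2c_{\mathbf\Gamma}\lambda$ and $\|\boldsymbol\xi\|_\infty\le\alpha\lambda/4$. By irrepresentability,
$$\|(\hat{\mathbf g}-\hat{\mathbf\Gamma}\tilde{\boldsymbol\theta})_{S^c}\|_\infty\le\|\boldsymbol\xi\|_\infty+(1-\alpha)(\lambda+\|\boldsymbol\xi\|_\infty)<\lambda .$$
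Thus $\tilde{\boldsymbol\theta}$ is a global minimizer. The strict inequality forces every minimizer to vanish on $S^c$, which gives uniqueness. ∎

Both medians preserve the block structure and positive semidefiniteness. Since $b\ge n/(2K)$, cases (i) and (ii) follow from Theorems 3.4(a) and 3.3, a union bound, and Lemma D.1.

For (iii), scale to $\sigma=1$. We claim that Lemma B.1 applies with $M=31\sqrt r$. For $\mathbf g$, which has $r$ entries, this is Markov's inequality.

For $\mathbf\Gamma$, set $T=5\sqrt{rb}$. Except with probability $1/25$, all diagonal entries of the $b$ matrices in a block are at most $T$. By positive semidefiniteness, all their entries are then at most $T$ in absolute value. We may therefore replace each entry $X$ by $X1\{|X|\le T\}$, which shifts the expectation of a normalized block mean by at most $\sqrt b/T\le1$.

The centered and normalized summands are now bounded by $B=10\sqrt r$ and have total variance at most one. By Bennett's inequality, their sum exceeds $3B$ in absolute value with probability at most $2(e/(3B^2))^3$. A union bound over the $r^2$ entries gives
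$$\operatorname{P}(\|\mathbf y_1\|_\infty>31\sqrt r)\le\frac1{25}+2r^2\Big(\frac{e}{300r}\Big)^3<\frac19 ,$$
which proves the claim.

As $\log\rho\le4\log M$, the proof of Theorem 3.3 now gives the normalized error $77+496\sqrt r/K$. This is bounded by a constant because $K\ge m$, and Lemma D.1 applies. ∎

## E Proof of Theorem 4.3

The matrix $\mathbf\Gamma$ involves first derivatives of the sufficient statistics, whereas $\mathbf g$ involves second derivatives. Rapid oscillation therefore lets us prescribe the law of $\mathbf g$ while hardly affecting $\mathbf\Gamma$.

**Lemma E.1.** *Let $Q$ be a centered, finitely supported law on $\mathbb R^p$, let $\mathbf z_*\in\mathbb R^p$, and let $\zeta,\gamma>0$. There is a smooth periodic map $\mathbf F:\mathbb R\to\mathbb R^p$ with $\sup_x\|\mathbf F'(x)\|_\infty\le\zeta$ and $\mathbf F''(1)=\mathbf z_*$ that has the following property. For standard normal $X$, the law of $\mathbf F''(X)$ is within $\gamma$ of $Q$, both in total variation and in the second moment of each coordinate.*

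*Proof.* Choose a $1$-periodic step function that has law $Q$ at a uniform argument. Its integral over a period is zero. Mollify it, and add a narrow smooth periodic bump with integral zero so that its value at $0$ becomes $\mathbf z_*$. The resulting function $\mathbf f$ agrees with the step function outside an arbitrarily small fraction of each period. It is bounded independently of that fraction.

Since $\mathbf f$ has integral zero, there is a periodic $\mathbf G$ with $\mathbf G''=\mathbf f$. For an integer $\omega$, set $\mathbf F(x)=\omega^{-2}\mathbf G(\omega x)$, so that $\mathbf F''(x)=\mathbf f(\omega x)$. As $\omega\to\infty$, the derivative $\mathbf F'$ tends to zero uniformly, and $\omega X$ modulo one tends to the uniform law in total variation. ∎

**The input laws.** In cases (i) and (ii), let $Q$ be the centered version of the law from Theorem 3.4(b) or Theorem 3.1, applied with $\sigma/2$ in place of $\sigma$. Put $J=1$. The constructions show that $Q$ is finitely supported, has $p\le\rho$ coordinates, and uses at most one outlier value $\mathbf z_*$. For small $c$, the condition on $n$ makes the estimation error at least $3$, with probability at least $3/4$.

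In case (iii), put $p=J=\lfloor(m-2)/2\rfloor$ and $\Lambda=\log(4n)$. Consider the vector that equals $(p/\sqrt\Lambda)\,\mathbf e_I$ with probability $\Lambda/p$, where $I$ is uniform, and equals zero otherwise. Its coordinates have second moment one and mean at most one. Let $Q$ be its centered law.

A draw from $Q^{\otimes J}$ contains no spike with probability at most $e^{-\Lambda}$. With probability at least $3/4$, each of $n$ draws therefore contains a spike. By considering the draw of largest weight, we see that every reweighted mean then has an entry of at least $p/(n\sqrt\Lambda)-1$. This is at least $3$ for small $c$.

**The model.** Take nodes $1$ and $2$, a set $A$ of $p$ further nodes, and a set $B$ of $J$ further nodes. In case (iii), add one more node if $m$ is odd. Index the coordinates of $\mathbf F$ by $A$, and define
$$t_{jj}=x_j^2/2,\qquad t_{12}=x_1x_2,\qquad t_j=\zeta x_j,$$
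$$t_{ij}=\zeta x_ix_j+F_i(x_j)\quad(i\in A,\ j\in B).$$
All other pairs have $t_{ij}=\zeta x_ix_j$. The true parameter has $\Theta_{jj}=1$, $\Theta_{12}=\Theta_{21}=1/2$, and no other nonzero entries.

The data are then Gaussian, and their law depends on neither $\zeta$ nor $\mathbf F$. The variables $x_j$ with $j\ge3$ are independent and standard normal. Gaussian integration by parts gives $\mathbf\Gamma_0\boldsymbol\theta_0=\mathbf g_0$. The blocks of $\mathbf\Gamma_{0,SS}^{-1}$ are $1$ or $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$, so $d$, $c_{\mathbf\Gamma}$, $c_{\boldsymbol\theta}$ and $\theta_{\min}$ have the stated values.

The nonzero entries of $\mathbf\Gamma(\mathbf x)_{SS}$ are the $m-2$ squares $x_j^2$ with $j\ge3$, which have variance $2$, and eight further entries with variance below $4$. All have second moment below $6$. As $\zeta\to0$, every other entry of $\mathbf\Gamma(\mathbf x)$ tends to zero in mean square, uniformly in $\mathbf F$. For small $\zeta$, irrepresentability thus holds with $\alpha=1/2$, and the moment bounds on $\mathbf\Gamma$ hold. In particular, in cases (i) and (ii) the total variance is at most $2(p+1)+33\le4\rho\le\sigma^2\rho$.

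We also take $\zeta\le1/2$ so small that, with probability at least $0.9$, all $n$ clean observations satisfy
$$\zeta(1+\|\mathbf x\|_\infty)\le\min_j|x_j|. \tag{7}$$

The vector $\mathbf g(\mathbf x)$ has entries $g_{jj}=1$ and $g_{ij}=F_i''(x_j)$ for $(i,j)\in A\times B$. All its other entries vanish. Choose $\mathbf F$ from Lemma E.1 with $\gamma=1/(10nJ)$. The moment bounds on $\mathbf g$ then hold. Moreover, the $n$ vectors $\mathbf g(\mathbf x)_{A\times B}$ are jointly within total variation distance $0.1$ of a sample from $Q^{\otimes J}$.

Where corruption is needed, the adversary inserts $\mathbf z_*$ by supplying $\mathbf x=(1,\dots,1)$, which also satisfies (7). Constant coordinates do not affect a geometric median. Hence, with probability at least $3/4-0.1-0.1>1/2$, all observed rows satisfy (7) and every admissible $\hat{\mathbf g}$ satisfies
$$\max_{i\in A,\,j\in B}|\hat g_{ij}|\ge3. \tag{8}$$

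**Failure of support recovery.** On this event, suppose that a minimizer in (1) has support $S$. Write $\hat{\mathbf\Gamma}=\sum_kw_k\mathbf\Gamma(\mathbf x^{(k)})$ with convex weights. Fix $i\in A$ and $j\in B$, and set
$$D=\sum_kw_k\big(x_j^{(k)}\big)^2,\qquad R=\sum_kw_kx_j^{(k)}\big(\zeta x_i^{(k)}+F_i'(x_j^{(k)})\big).$$
By (7), $|R|\le D$. The only nonzero entry in block $j$ of the minimizer is $\vartheta=\hat\Theta_{jj}$. The optimality conditions for $\Theta_{jj}$ and $\Theta_{ij}$ are
$$(1+\beta)D\vartheta+\lambda\operatorname{sign}(\vartheta)=1,\qquad|\hat g_{ij}-R\vartheta|\le\lambda .$$
The first forces $\vartheta>0$ and $D\vartheta+\lambda\le1$. The second then gives $|\hat g_{ij}|\le1$ for all $i\in A$ and $j\in B$, contradicting (8). ∎

If $\hat{\mathbf\Theta}$ is constrained to be symmetric, the conditions for $\Theta_{ij}$ and $\Theta_{ji}$ are added. This gives $|\hat g_{ij}|\le2$, which still contradicts (8).

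The factor $\zeta$ makes $\mathbf\Gamma_0$ nearly singular outside $S$, as both Theorem 4.2 and the guarantee of SMD permit. A slightly weaker obstruction holds without this feature. Keep $\mathbf F$, but use $x_ix_j$ and $x_j$ in place of $\zeta x_ix_j$ and $\zeta x_j$. For small $\zeta$, the eigenvalues of $\mathbf\Gamma_0$ then lie in $[1/2,3]$. The Cauchy–Schwarz inequality and $D\vartheta\le1$ give
$$|R|\vartheta\le\big(1+\max_k\|\mathbf x^{(k)}\|_\infty\big)\sqrt\vartheta,$$
and the maximum is at most $C\sqrt{\log(nm)}$ with probability at least $0.9$. In case (iii) with $n\le c\,m/\log m$, it follows that, with probability at least $1/2$, no minimizer has both support $S$ and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|_\infty\le1$.
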